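# Half the Lag Suffices: Sharp Limits of Time-Averaged Sketches in Simulation-Based Inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wieck-Sosa and Shalizi run neural posterior estimation on time-averages of random Fourier features of $m+1$ consecutive observations, and prove consistency when the law of such a window identifies the parameter. We determine how far this requirement can be relaxed. For mixing processes without ties, identification by $2m+1$ consecutive observations gives consistency in prior mean once the number of features grows, however slowly. A Markov model of order $m^*$ therefore needs only lag $\lceil m^*/2\rceil$, and the factor two is optimal. Dependence at a lag $\ell>2m$ can be learned from about $n^{1-1/\lceil \ell/2m\rceil}$ designed features, and in a one-parameter Markov model no features recorded to polynomial precision improve on this count by more than a factor $\log n$. In the same model and at the same precision, Fourier features fail even when their number is exponential in a power of $n$.

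## 1. Introduction

Let $X_1,\dots,X_n\in\mathbb R^d$ be a stretch of a stationary process with unknown parameter $\theta\in\Theta\subset\mathbb R^p$. A *lag-$m$ sketch* applies $k$ features to every window $X_{t-m:t}$ and averages over $t$. Inference then uses the posterior given the sketch. A convolutional embedding network with receptive field $m+1$ and global average pooling has this form.

Wieck-Sosa and Shalizi (2026a), henceforth WS, prove that $2p+1$ random Fourier features give a consistent posterior. They assume that the law of one window identifies $\theta$, and they recommend $m=m^*$ for a Markov model of order $m^*$. The assumption looks unavoidable, because the mean of the sketch depends only on that law.

However, the fluctuations of the sketch carry further information. Two windows that share an endpoint make correlated contributions, and many features together reveal this correlation from a single sketch. This doubles the visible lag. We show that each further extension by $2m$ has a polynomial price, and we find every exponent.

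### 1.1 Related Work

Table 1 compares the guarantee of WS with the results proved here.

*Table 1. Number of lag-$m$ features needed in the order-$\ell$ Markov model of Section 3.1. The last row assumes polynomial precision.*

| Order | Random Fourier features | Arbitrary features |
|---|---|---|
| $\ell\le m$ | $3$ suffice (WS) | $3$ suffice |
| $m<\ell\le 2m$ | any $k_n\to\infty$ suffices; no fixed $k$ does | any $k_n\to\infty$ suffices |
| $2m(s-1)<\ell\le 2ms$, $s\ge2$ | $\exp(n^{1/(2m+5)})$ do not suffice | $n^{1-1/s}$, up to a factor $\log n$ |

Consistency theory for summaries of fixed dimension identifies the parameter through their limiting mean (Marin et al., 2014; Frazier et al., 2018). The same holds for the random-feature results behind WS (Wieck-Sosa and Shalizi, 2026b,c). Theorem 1 applies even when that mean is constant in $\theta$, and we know of no earlier result of this kind. Its estimator is related to the join-size sketch of Alon et al. (2002).

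The closest work to Theorems 2 and 3 is Kallaugher, Kapralov and Price (2018). They show that the sketching complexity of counting a subgraph is governed by its fractional vertex cover number. For $m=1$, our exponent equals theirs for a path with $\ell$ edges. Theorem 2 adapts their vertex sampling. Lemma 4 uses their Fourier method, which descends from Gavinsky et al. (2007) and Verbin and Yu (2011).

Their lower bounds use specially constructed inputs and are not tight for all hypergraphs. Ours holds for one trajectory of a fixed stationary chain, is tight for overlapping windows of every length, and gives contiguity. The idea of exchanging symbols with identical surroundings comes from the study of $q$-gram counts (Ukkonen, 1992).

## 2. Methods and Main Ideas

**Notation.** Write $\psi^{(h)}_\theta$ for the characteristic function of $X_{0:h}=(X_0,\dots,X_h)$. The model is *identified at lag $h$* if $\theta\mapsto\psi_\theta^{(h)}$ is injective. We write $[n]=\{1,\dots,n\}$, $\mathrm{TV}$ for total variation distance and $\|\cdot\|_F$ for the Frobenius norm. The lag $m\ge1$ is fixed.

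### 2.1 Sketches

Let $\varphi:\mathbb R^{(m+1)\times d}\to[-1,1]^{k_n}$ be measurable. It may depend on $n$ and on the model. The sketch is
$$S_n=\frac1{n-m}\sum_{t=m+1}^n\varphi(X_{t-m:t})+\tau_n\xi,$$
where $\xi\sim N(0,I)$ is independent of the data.

The sketch is *exact* if $\tau_n=0$. It has *polynomial precision* if $\tau_n=n^{-\kappa}$ for a fixed $\kappa\ge3$, which corresponds to $O(\log n)$ reliable digits. A lower bound for arbitrary features needs some limit on precision, since one real number can store any number of integer counters.

The *Fourier sketch* of WS uses the first $k_n$ of the features
$$\varphi_i(x)=\cos(\Omega_i\cdot x+\alpha_i),$$
with independent standard Gaussian frequencies $\Omega_i$ and uniform phases $\alpha_i$ (Rahimi and Recht, 2007).

Let $\Pi_n$ be the posterior given $S_n$ under a prior $\pi$, and put
$$R_n(\theta)=\mathbb E_\theta W_1(\Pi_n,\delta_\theta)=\mathbb E_\theta\int\|\theta'-\theta\|\,\Pi_n(d\theta').$$
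The posterior is *consistent at $\theta_0$* if $R_n(\theta_0)\to0$. It is *consistent in prior mean* if $\int R_n\,d\pi\to0$.

A sequence of statistics is *blind* if its laws under any two parameter values are mutually contiguous. That is, events whose probability vanishes under one value have vanishing probability under every value.

### 2.2 Algorithm

Fix a frequency $\nu=(\nu_{-m},\dots,\nu_m)$. For $\omega\in\mathbb R^d$, define two lag-$m$ functions
$$f_\omega(x_{-m:0})=\exp\Big(i\sum_{j\le0}\nu_j\cdot x_j+i\omega\cdot x_0\Big),\qquad g_\omega(x_{0:m})=\exp\Big(-i\omega\cdot x_0+i\sum_{j\ge1}\nu_j\cdot x_j\Big).$$
The product of their centered time-sums contains the factors $e^{i\omega\cdot(X_t-X_u)}$. Averaging over large $\omega$ removes the terms with $t\ne u$. The remaining terms estimate $\psi^{(2m)}_\theta(\nu)$.

**Algorithm 1 (reading lag $2m$ from a lag-$m$ Fourier sketch).** The inputs are $S_n$, $\nu$ and $\omega_1,\dots,\omega_J$.

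1. Select $4J$ of the drawn features whose parameters are close to those of the real and imaginary parts of the $f_{\omega_j}$ and $g_{\omega_j}$. Let $\bar S_n$ be these coordinates of the sketch, and let $\Phi(\theta)$ be their mean.
2. Let $\hat\Phi_n$ be a nearest point to $\bar S_n$ in a compact set $\mathcal C$ that carries most of the prior law of $\Phi(\theta)$.
3. Write $\sqrt n(\bar S_n-\hat\Phi_n)=(u,v)\in\mathbb C^J\times\mathbb C^J$, and output $Q(u,v)=J^{-1}\sum_j u_jv_j$.

Appendix B specifies these choices. The algorithm is used only to show that the information is present. The Fourier sketch itself is unchanged.

## 3. Theory

We introduce the model used for the lower bounds, then state the assumptions and results.

### 3.1 A Seasonal Sign Model

Fix $\ell\ge1$ and let $\Theta=[0,1/2]$. At each time, the sign $\sigma_t$ copies $\sigma_{t-\ell}$ with probability $\theta$, and is otherwise a fresh fair sign. Take the stationary version, and let
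$$X_t=\sigma_t|\varepsilon_t|,\tag{1}$$
where the $\varepsilon_t$ are iid $N(0,1)$ and independent of the signs.

This is a Markov process of order $\ell$. Its transition density is $\phi(x)\{1+\theta\,\mathrm{sgn}(xX_{t-\ell})\}$, where $\phi$ is the standard normal density. Any $\ell$ consecutive observations are iid $N(0,1)$, and $\mathbb E_\theta\sigma_0\sigma_\ell=\theta$. Hence the model is identified at lag $h$ exactly when $h\ge\ell$.

Its physical dependence decays geometrically, its characteristic functions are analytic, and its Kullback–Leibler divergences are $O(n|\theta-\theta'|^2)$. Among the conditions that WS place on the model, only identification can fail. Throughout, the prior for (1) has a positive continuous density.

### 3.2 Assumptions

**Assumption 1.** $\Theta$ is a compact box and $\pi$ has a Lebesgue density. The finite-dimensional laws are weakly continuous in $\theta$. For each $\theta$, the process is strictly stationary and its strong mixing coefficients $a_\theta(h)$ are summable.

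The next assumption lets an observed value serve as a label for its time point.

**Assumption 2.** $P_\theta(X_0=X_h)=0$ for all $\theta$ and all $h\ge1$.

We use a weak form of the analyticity condition of WS.

**Assumption 3.** For each frequency, $\psi^{(m)}_\theta$ is real analytic in $\theta$ on the interior of $\Theta$.

The last assumption is a quantitative version of Assumption 2.

**Assumption 4.** There is $\gamma>0$ such that, for each $\theta$ and with probability tending to one, $\|X_t\|_\infty\le n^\gamma$ and $\|X_t-X_u\|_\infty>n^{-\gamma}$ for all distinct $t,u\in[n]$.

Model (1) satisfies all four, with $\gamma=3$ by a union bound.

### 3.3 Results

The first result doubles the lag that the Fourier sketch can use.

**Theorem 1.** *Suppose Assumptions 1–3 hold and the model is identified at lag $2m$. With probability one over the features, for every sequence $k_n\to\infty$, the posterior given the Fourier sketch is consistent in prior mean. The sketch may be exact or have polynomial precision.*

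Other features reach further at polynomial cost.

**Theorem 2.** *Suppose Assumptions 1 and 4 hold and the model is identified at lag $2ms$ for an integer $s\ge1$. If $k_n/n^{1-1/s}\to\infty$, there are lag-$m$ sketches of polynomial precision whose posterior is consistent in prior mean.*

The main lower bound matches this for every $m$ and every $s\ge2$.

**Theorem 3.** *In model (1), let $\ell>2m$ and $s=\lceil\ell/2m\rceil$. If $k_n\log n=o(n^{1-1/s})$, then every sequence of lag-$m$ sketches of polynomial precision is blind.*

By Lemma 2, the posterior given a blind sketch is consistent at no parameter value, and it is not consistent in prior mean. The last theorem shows that both conditions in Theorem 1, on the lag and on $k_n$, are sharp.

**Theorem 4.** *In model (1), the following hold with probability one over the Fourier features.*

*(a) If $\ell>m$ and $k$ is fixed, the exact sketch is blind.*

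*(b) If $\ell>2m$ and $k_n\le\exp(n^{1/(2m+5)})$, the sketch of polynomial precision is blind.*

*(c) If $\ell>2m$, the exact sketch is blind for some sequence $k_n\to\infty$.*

## 4. Consequences for the Choice of Lag

**Corollary 1.** *Consider model (1), sketches of polynomial precision, and consistency in prior mean.*

*(a) For Fourier features with $k_n\to\infty$ at most polynomially, the smallest lag that gives consistency is almost surely $\lceil\ell/2\rceil$.*

*(b) For arbitrary features with $k_n\asymp n^\beta$, where $1-\frac1s<\beta<1-\frac1{s+1}$ for an integer $s\ge1$, the smallest lag at which consistency is attainable is $\lceil\ell/2s\rceil$.*

Part (a) follows from Theorems 1 and 4(b), and part (b) from Theorems 2 and 3.

**Interpretation of Results.** Take $m=1$ and $\ell=3$. Suitable features give consistency once $k_n\gg\sqrt n$, and no features do when $k_n\ll\sqrt n/\log n$. Random Fourier features still fail at $k_n=\exp(n^{1/7})$. So at a fixed receptive field, the choice of features can matter by more than any polynomial factor.

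The estimates behind Theorem 3 are uniform in $\varphi$. They therefore cover features trained on any number of independent simulations.

Halving the lag has a price. By Theorem 4(a), the error does not vanish as $n$ grows with $k$ fixed, so a longer window remains preferable when it is available.

## 5. Conclusion and Future Work

A lag-$m$ sketch sees lag $2m$ with any growing number of features, and lag $2ms$ with about $n^{1-1/s}$ features. Neither range can be extended in general.

Our positive results hold in prior mean, which is weaker than the consistency at every parameter that WS prove under their stronger identification assumption. They also use stationarity and strong mixing in place of physical dependence. We leave open a pointwise version, the factor $\log n$ between Theorems 2 and 3, and exact Fourier sketches with polynomially many features.

## References

- Alon, N., Gibbons, P., Matias, Y. and Szegedy, M. (2002). Tracking join and self-join sizes in limited storage. *J. Comput. Syst. Sci.* 64.
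- Frazier, D., Martin, G., Robert, C. and Rousseau, J. (2018). Asymptotic properties of approximate Bayesian computation. *Biometrika* 105.
- Gavinsky, D., Kempe, J., Kerenidis, I., Raz, R. and de Wolf, R. (2007). Exponential separations for one-way quantum communication complexity, with applications to cryptography. *STOC*. arXiv:quant-ph/0611209.
- Ibragimov, I. (1962). Some limit theorems for stationary processes. *Theory Probab. Appl.* 7.
- Kahn, J., Kalai, G. and Linial, N. (1988). The influence of variables on Boolean functions. *FOCS*.
- Kallaugher, J., Kapralov, M. and Price, E. (2018). The sketching complexity of graph and hypergraph counting. *FOCS*. arXiv:1808.04995.
- Marin, J.-M., Pillai, N., Robert, C. and Rousseau, J. (2014). Relevant statistics for Bayesian model choice. *J. R. Stat. Soc. B* 76.
- Rahimi, A. and Recht, B. (2007). Random features for large-scale kernel machines. *NeurIPS*.
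- Ukkonen, E. (1992). Approximate string-matching with q-grams and maximal matches. *Theoret. Comput. Sci.* 92.
- Verbin, E. and Yu, W. (2011). The streaming complexity of cycle counting, sorting by reversals, and other problems. *SODA*.
- Wieck-Sosa, M. and Shalizi, C. R. (2026a). Compressed simulation-based inference: neural posterior estimation for massive data via low-dimensional sketches. arXiv:2611.21286.
- Wieck-Sosa, M. and Shalizi, C. R. (2026b). Estimating dynamic models by matching random features. arXiv:2607.21916.
- Wieck-Sosa, M. and Shalizi, C. R. (2026c). Dynamic models with $p$ parameters are identified by $2p+1$ random features. arXiv:2607.16035.

## A. Preliminaries

We use four standard facts.

**(F1)** Under Assumption 1, the covariance of two bounded variables separated by a time gap $h$ is at most a constant times $a_\theta(h)$. Time-averages of bounded window functions obey the central limit theorem with their long-run covariance, which may be singular (Ibragimov, 1962).

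**(F2)** If $f:\{\pm1\}^N\to\{-1,0,1\}$ is nonzero on a fraction $q$ of the cube, then $\sum_{A\subset[N]}\rho^{|A|}\hat f(A)^2\le q^{2/(1+\rho)}$ for $\rho\in[0,1]$ (Kahn et al., 1988; Lemma 4 of Gavinsky et al., 2007).

**(F3)** Let $B$ be a sum of independent Bernoulli variables, with mean $\mu$ and variance $v$. As $v\to\infty$, uniformly in the success probabilities,
$$\sup_{j}\big|\sqrt v\,P(B=j)-\phi\big((j-\mu)/\sqrt v\big)\big|\to0.$$
This follows from Fourier inversion, Lindeberg's theorem and the bound $|\mathbb Ee^{iuB}|\le e^{-2vu^2/\pi^2}$ for $|u|\le\pi$.

**(F4)** $\mathrm{TV}(x+\tau\xi,x'+\tau\xi)\le\|x-x'\|/\tau$. Contiguity is transitive, and it is preserved by Markov kernels and by $o(1)$ changes in total variation.

**Lemma 1.** *Suppose Assumption 1 holds and the model is identified at lag $h$. Suppose that for every $\nu$ and $\eta>0$ there are functions $T_n$ of $S_n$ with $\limsup_n P(|T_n-\psi^{(h)}_\theta(\nu)|>\eta)\le\eta$ when $\theta\sim\pi$. Then the posterior is consistent in prior mean.*

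*Proof.* Draw $\theta'$ from $\Pi_n$, independently of $\theta$ given $S_n$. Then $(\theta',S_n)$ and $(\theta,S_n)$ have the same law. Hence $\psi^{(h)}_\theta(\nu)-\psi^{(h)}_{\theta'}(\nu)\to0$ in probability for each $\nu$.

The compact set $\{\|\theta-\theta'\|\ge\epsilon\}$ is covered by finitely many open sets of the form $\{|\psi^{(h)}_\theta(\nu)-\psi^{(h)}_{\theta'}(\nu)|>\eta\}$. So $\int R_n\,d\pi=\mathbb E\|\theta-\theta'\|\to0$. ∎

**Lemma 2.** *The posterior given a blind sketch is consistent at no $\theta_0$, and it is not consistent in prior mean.*

*Proof.* Suppose $R_n(\theta_0)\to0$ along a subsequence. By contiguity, $W_1(\Pi_n,\delta_{\theta_0})\to0$ in probability under every $\theta$ along that subsequence. Its expectation with $\theta\sim\pi$ then tends to zero. But this expectation equals $\int\|\theta-\theta_0\|\,d\pi>0$.

Consistency in prior mean would give such a subsequence for almost every $\theta_0$. ∎

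For a sign vector $b$, write $b_A=\prod_{j\in A}b_j$. The next lemma is an averaged form of a standard consequence of (F2).

**Lemma 3.** *Let $b$ be uniform on $\{\pm1\}^N$, and let $Y=Y(b)$ take at most $e^K$ values, where $K\in\mathbb N$ and $2K\le N$. Put $w_i=\sum_{|A|=i}\mathbb E\big[\mathbb E[b_A\mid Y]^2\big]$. Then $\sum_iw_i\le e^K$, and*
$$\max(w_i,w_{N-i})\le(2eK/i)^i\qquad\text{for }1\le i\le2K.$$

*Proof.* A level set of $Y$ with indicator $f$ and probability $q$ contributes $\hat f(A)^2/q$ to the term for $A$. By Parseval's identity, its total contribution is $1$. This gives the first bound.

Sum (F2) over the level sets and use concavity:
$$\sum_i\rho^iw_i\le\sum_{\text{level sets}}q^{(1-\rho)/(1+\rho)}\le e^{2\rho K}.$$
Taking $\rho=i/(2K)$ bounds $w_i$. Replacing $f$ by $b_{[N]}f$ bounds $w_{N-i}$. ∎

## B. Proof of Theorem 1

We verify the hypothesis of Lemma 1 in four steps. Fix $\nu$. For complex window functions bounded by one, define the bilinear form
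$$\Gamma_\theta(f,g)=\sum_{h\in\mathbb Z}\big\{\mathbb E_\theta[f(X_{0:m})g(X_{h:h+m})]-\mathbb E_\theta f\,\mathbb E_\theta g\big\}.$$
By (F1), the terms are dominated by a summable sequence that does not depend on $f$ or $g$. Call its sum $C_\theta$.

**Step 1: High frequencies.** Fix $\theta$, and let primes denote an independent copy of the process. The law of $X_0$ has no atom $x$. Otherwise, by Assumption 2, the events $\{X_t=x\}$ would be almost surely disjoint and have the same positive probability. Thus $P(X_0=X_0')=0$.

Let $\omega\sim N(0,J^2I_d)$. Then $\mathbb E_\omega e^{i\omega\cdot x}=e^{-J^2\|x\|^2/2}\to1\{x=0\}$ as $J\to\infty$. Write
$$f_\omega(X_{t-m:t})=A_te^{i\omega\cdot X_t},\qquad g_\omega(X_{t:t+m})=B_te^{-i\omega\cdot X_t},$$
where $A_t$ and $B_t$ do not involve $\omega$. By Assumption 2 and dominated convergence,
$$\mathbb E_\omega\Gamma_\theta(f_\omega,g_\omega)=\sum_h\mathbb E_\theta\Big[A_0B_he^{-J^2\|X_0-X_h\|^2/2}-A_0B_0'e^{-J^2\|X_0-X_0'\|^2/2}\Big]\to\mathbb E_\theta A_0B_0=\psi_\theta^{(2m)}(\nu).\tag2$$

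Now let $f$ be $f_\omega$, $g_\omega$ or a conjugate of one of them. Let $g$ be bounded by one and independent of $\omega$. Each term of $\Gamma_\theta(f,g)$ has the form $\mathbb E_\theta[Ye^{\pm i\omega\cdot X_0}]$, where $|Y|\le2$ and $Y$ does not involve $\omega$. Its mean square over $\omega$ is at most $4\,\mathbb E_\theta e^{-J^2\|X_0-X_0'\|^2/2}$, which tends to zero. Minkowski's inequality and dominated convergence give
$$\sup_g\mathbb E_\omega|\Gamma_\theta(f,g)|^2\to0.\tag3$$

**Step 2: Choice of features.** Let $H$ be a bounded window function with values in $\mathbb R^{4J}=\mathbb C^J\times\mathbb C^J$. Let $\Sigma$ be its long-run covariance under $\theta$, and let $Z\sim N(0,\Sigma)$. Define
$$\mathrm{err}_\theta(H)=\big|\mathbb EQ(Z)-\psi^{(2m)}_\theta(\nu)\big|+\frac{\|\Sigma\|_F}{J}+\frac{4\,(p\,\|\Sigma\|_F\operatorname{tr}\Sigma)^{1/2}}{J}.$$

First take $H=\big((f_{\omega_j})_j,(g_{\omega_j})_j\big)$ with $\omega_1,\dots,\omega_J$ iid $N(0,J^2I_d)$. Then $\mathbb EQ(Z)=J^{-1}\sum_j\Gamma_\theta(f_{\omega_j},g_{\omega_j})$ is an average of bounded iid terms. By (2), it converges in probability to $\psi_\theta^{(2m)}(\nu)$.

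The entries of $\Sigma$ are bounded by $C_\theta$, so $\operatorname{tr}\Sigma\le4JC_\theta$. All but $16J$ entries involve two independent frequencies, so (3) gives $\mathbb E\|\Sigma\|_F^2=o(J^2)$. Hence $\mathrm{err}_\theta(H)\to0$ in probability for each $\theta$.

Fix $\epsilon>0$. By Fubini's theorem, we can fix $J$ and $\omega_1,\dots,\omega_J$ so that
$$\pi\{\theta:\mathrm{err}_\theta(H)<\epsilon\}>1-\epsilon.\tag4$$
Each real coordinate of $H$ has the form $\cos(\Omega\cdot x+\alpha)$. By dominated convergence, $\Sigma$ is continuous in these parameters. With probability one, the drawn parameters $(\Omega_i,\alpha_i)$ are dense. By Fatou's lemma, we may therefore replace $H$ by $4J$ drawn features and keep (4). For large $n$, they are among the first $k_n$.

**Step 3: Centering.** By Assumption 3, $\Phi(\theta)=\mathbb E_\theta H$ is analytic. So its derivative attains its maximal rank on an open set of full measure. By the constant rank theorem, the prior law of $\Phi(\theta)$ is carried by countably many embedded $C^1$ manifolds of dimension at most $p$.

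By inner regularity, there are finitely many disjoint compact sets, each inside one of these manifolds, whose union $\mathcal C$ satisfies $\pi\{\Phi(\theta)\in\mathcal C\}>1-\epsilon$.

Fix $\theta$ with $\Phi(\theta)\in\mathcal C$. Let $\mathsf P$ be the orthogonal projection onto the tangent space at $\Phi(\theta)$ of the corresponding manifold. Put
$$Z_n=\sqrt n\,(\bar S_n-\Phi(\theta)),\qquad h_n=\sqrt n\,(\hat\Phi_n-\Phi(\theta)).$$
By (F1) and $\sqrt n\,\tau_n\to0$, we have $Z_n\Rightarrow Z$.

Since $\hat\Phi_n$ is a nearest point, $\|h_n\|^2\le2\langle Z_n,h_n\rangle$. In particular, $\|h_n\|\le2\|Z_n\|$. So $\hat\Phi_n\to\Phi(\theta)$ in probability, and the two points lie in the same compact piece with probability tending to one. It follows that $\|(I-\mathsf P)h_n\|=o_P(1)\|h_n\|$, and hence
$$\|h_n\|\le2\|\mathsf PZ_n\|+o_P(1).$$

**Step 4: The estimate.** Algorithm 1 outputs $T_n=Q(Z_n-h_n)$. By the Cauchy–Schwarz inequality,
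$$|T_n-Q(Z_n)|\le\frac{\|Z_n\|\|h_n\|+\|h_n\|^2/2}{J}\le\frac{4\|Z_n\|\|\mathsf PZ_n\|}{J}+o_P(1).$$

The real and imaginary parts of $JQ$ are quadratic forms whose matrices have operator norm $1/2$. The Gaussian variance formula gives $\mathbb E|Q(Z)-\mathbb EQ(Z)|^2\le\|\Sigma\|_F^2/J^2$. Also $\mathbb E\|Z\|^2=\operatorname{tr}\Sigma$ and $\mathbb E\|\mathsf PZ\|^2\le p\|\Sigma\|_F$. Therefore
$$\mathbb E\Big[|Q(Z)-\psi_\theta^{(2m)}(\nu)|+4\|Z\|\|\mathsf PZ\|/J\Big]\le\mathrm{err}_\theta(H).$$
The portmanteau theorem and Markov's inequality give
$$\limsup_nP_\theta\big(|T_n-\psi_\theta^{(2m)}(\nu)|\ge\eta\big)\le\mathrm{err}_\theta(H)/\eta.$$
After integration over the prior, the upper limit is at most $2\epsilon+\epsilon/\eta$. This is below $\eta$ for small $\epsilon$, so Lemma 1 applies. ∎

## C. Proof of Theorem 2

The proof has two steps. We may assume $k=k_n\le n$, by setting any further features to zero.

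**Step 1: Recovering a sample of windows.** Round each coordinate down to a multiple of $n^{-\gamma}$. Condition on data satisfying the event in Assumption 4. The rounded observations $\tilde X_t$ are then distinct. The rounded windows lie in a fixed set $\mathcal W$ with $|\mathcal W|<n^B$, for a constant integer $B$.

Put $r=\lfloor(k-1)/B\rfloor$ and $\delta=r/(4n)$. Mark each grid point independently with probability $\delta$. Call $w\in\mathcal W$ *kept* if its first or last entry is marked. Draw $\zeta_i(w)$ independently and uniformly from $\{1/n,2/n,\dots,1\}$. Let $\varphi_i(x)=\zeta_i(\tilde x)$ if $\tilde x$ is kept, and $\varphi_i(x)=0$ otherwise.

The number of marked times is $\mathrm{Bin}(n,\delta)$, and $r\to\infty$. So with probability tending to one, the data contain at most $r$ kept windows. Also with probability tending to one, rounding $n(n-m)S_n$ to the nearest integer vector removes the noise.

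There are at most $n^{Br}$ subsets of $\mathcal W$ with at most $r$ elements. A wrong subset reproduces all $k$ sums with probability at most $n^{-k}$. Since $Br<k$, the sketch determines the kept windows of the data with probability tending to one.

**Step 2: Gluing.** Call $t\le n-2ms$ *good* if the times $t+m,t+3m,\dots,t+(2s-1)m$ are marked. Consider chains of $2s$ recovered windows in which each window starts at the value where the previous one ends, and every odd-numbered junction is marked. Because the rounded values are distinct, these chains are exactly the stretches $\tilde X_{t:t+2ms}$ with $t$ good. We can therefore compute
$$T_n=\frac1{n\delta^s}\sum_{t\text{ good}}\exp\big(i\nu\cdot\tilde X_{t:t+2ms}\big).$$

Each $t$ is good with probability $\delta^s$. By the ergodic theorem, the conditional mean of $T_n$ converges to $\psi_\theta^{(2ms)}(\nu)$. The events that $t$ and $u$ are good are independent when $|t-u|>2ms$. So the conditional variance is at most $(4ms+1)/(n\delta^s)$, which tends to zero.

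Apply Lemma 1 with the marks and the $\zeta_i$ treated as part of the observation. The prior mean risk, averaged over the features, tends to zero. Hence it tends to zero along some deterministic choice of features. ∎

## D. Proof of Theorem 3

We first treat integer features. Let $\chi:\mathbb R^{m+1}\to\mathbb Z^k\cap[-R,R]^k$ be measurable, and put
$$U=\sum_{t=m+1}^n\chi(X_{t-m:t}),\qquad K=\lceil k\log(2nR+1)\rceil,\qquad M=4ms.$$
A sum of at most $n$ values of $\chi$ takes at most $e^K$ values.

Given signs $\sigma\in\{\pm1\}^n$, the $X_t$ are independent with half-normal laws $\lambda_{\sigma_t}$. Let $F(\sigma)$ be the resulting law of $U$. The *context* of a time $t$ is
$$(\sigma_{t+u})_{0<|u|\le2m(s-1)}.$$
Note that $2m(s-1)<\ell<M$.

The next lemma says that a small sketch barely changes when signs are moved between times with the same context.

**Lemma 4.** *Let $I\subset(M,n-M]$ be a set of times that are at least $M$ apart and have the same context. Suppose each sign occurs at least $N_0\ge3$ times on $I$. If $\sigma'$ is obtained from $\sigma$ by permuting the signs on $I$, then*
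$$\mathrm{TV}\big(F(\sigma),F(\sigma')\big)\le3\sqrt{5\,(2eK)^s/N_0^{\,s-1}}.$$

*Proof.* **Step 1: Pairs.** The two sequences differ by $D$ disjoint swaps of a plus and a minus. We prove the bound without the factor $3$ when $D$ is even.

This suffices for odd $D$. After $D-1$ swaps, the two sets of plus times in $I$ are $E\cup\{t\}$ and $E\cup\{t'\}$. Choose $c\in E$ and distinct $u,u'\in I\setminus(E\cup\{t,t'\})$. Both sets are two swaps away from $(E\setminus\{c\})\cup\{u,u'\}$, so three even moves connect $\sigma$ to $\sigma'$.

Let $D$ be even. To the swapped pairs, add disjoint pairs of unchanged times in $I$ with opposite signs, until there are $N\ge N_0$ pairs. Let $z_j$ and $z_j'$ be the signs of $\sigma$ and $\sigma'$ at the first time of pair $j$. Then $z_{[N]}=z'_{[N]}$.

**Step 2: Rings.** Around a paired time $t$, let ring $0$ be $\{t\}$. For $1\le r\le2s-1$, let ring $r$ be $\{u:(r-1)m<|u-t|\le rm\}$. The rings of different paired times are disjoint.

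Condition on all observations outside rings $0,\dots,2s-2$ of the paired times. These observations have the same law under $\sigma$ and $\sigma'$. A window whose innermost ring is $r$ lies within rings $r$ and $r+1$. Hence
$$U=\text{const}+\sum_{\text{paired }t}\ \sum_{r=0}^{2s-2}\chi_r(\text{values on ring }r,\ \text{values on ring }r+1),$$
where the functions $\chi_r$ do not depend on $t$.

For each pair $j$, independently generate two candidates for every ring:

- Draw $V^\pm_{j,0}\sim\lambda_\pm$.
- For $1\le r\le2s-2$, draw $V_{j,r}^+$ and $V_{j,r}^-$ independently from the law of ring $r$, which is fixed by the common context.
- Let $V^+_{j,2s-1}$ and $V^-_{j,2s-1}$ be the conditioned values at the first and second time of the pair.

Put $o_{j,0}=z_j$ and $o_{j,2s-1}=1$, and let the other $o_{j,r}$ be independent fair signs. On ring $r$, give the first time the values $V_{j,r}^{o_{j,r}}$ and the second time the values $V_{j,r}^{-o_{j,r}}$. This produces the correct conditional law.

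Set $b_{j,r}=o_{j,r}o_{j,r+1}$. These signs are uniform subject to $\prod_{r=0}^{2s-2}b_{j,r}=z_j$, and
$$U=\text{const}+\sum_{r=0}^{2s-2}Y_r,\qquad Y_r=\sum_{j=1}^N\sum_{\epsilon=\pm1}\chi_r\big(V^{\epsilon}_{j,r},V^{\epsilon b_{j,r}}_{j,r+1}\big).$$

**Step 3: Fourier expansion.** There are $s$ even values of $r$ and $s-1\ge1$ odd values. So the signs $b_{j,r}$ with $r$ even are iid uniform, whatever $z$ is. Put
$$y_j=\prod_{r\text{ even}}b_{j,r},\qquad\mathcal G=\big(V,(Y_r)_{r\text{ even}}\big).$$
Given $V$ and the even signs, the odd signs of pair $j$ are uniform subject to having product $y_jz_j$. Thus $U$ is obtained from $(\mathcal G,(y_jz_j)_j)$ by a kernel that does not depend on $z$.

Given $\mathcal G$, the vectors $b_{\cdot,r}$ with $r$ even are independent. Hence
$$\mu_A:=\mathbb E[y_A\mid\mathcal G]=\prod_{r\text{ even}}\mu_{A,r},\qquad\mu_{A,r}=\mathbb E\Big[\prod_{j\in A}b_{j,r}\ \Big|\ V_{\cdot,r},V_{\cdot,r+1},Y_r\Big].$$
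The conditional density of $(y_jz_j)_j$, relative to the uniform law, is $x\mapsto\sum_A\mu_Az_Ax_A$. The terms $A=\emptyset$ and $A=[N]$ agree for $z$ and $z'$. By the Cauchy–Schwarz inequality and Parseval's identity, the two conditional laws of $U$ satisfy
$$\mathrm{TV}^2\le\sum_{A\ne\emptyset,[N]}\mathbb E\mu_A^2.$$

Different even $r$ involve disjoint rings, so $\mathbb E\mu_A^2=\prod_{r\text{ even}}\mathbb E\mu_{A,r}^2$. Let $w_{i,r}=\sum_{|A|=i}\mathbb E\mu_{A,r}^2$.

For even $r<2s-2$, the inputs to $Y_r$ are iid over $j$ and enter symmetrically. So $\mathbb E\mu_{A,r}^2=w_{|A|,r}/\binom N{|A|}$ for these $s-1$ values of $r$. Summing the remaining factor over $A$ gives
$$\mathrm{TV}^2\le\sum_{i=1}^{N-1}\binom Ni^{-(s-1)}\prod_{r\text{ even}}w_{i,r}.\tag5$$

**Step 4: Summation.** Put $\Delta=(2eK)^s/N^{s-1}$. We may assume $\Delta\le1/2$, since the bound is otherwise trivial. Then $N>4K$, and Lemma 3 applies to each $Y_r$ given $V$.

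Use $\binom Ni\ge(N/i)^i$. For $i\le2K$, the terms $i$ and $N-i$ of (5) are each at most
$$(i/N)^{i(s-1)}(2eK/i)^{is}\le\Delta^i.$$
The other terms sum to at most $e^{sK}(2K/N)^{2K(s-1)}\le\Delta^{2K}$. Therefore $\mathrm{TV}^2\le4\Delta+\Delta=5\Delta$. Averaging over the conditioned observations completes the proof. ∎

**Lemma 5.** *If $K=o(n^{1-1/s})$, then $U$ is blind in model (1).*

*Proof.* **Step 1: Hybrids.** It suffices to compare each $\theta$ with $0$. Let $\sigma$ follow the model at $\theta$, and let $\sigma^\circ$ be an independent sequence of iid fair signs. For $a\in[M]$, put
$$I_a=\{t\in(M,n-M]:t\equiv a \bmod M\}.$$
Let $\sigma^{(a)}$ equal $\sigma^\circ$ on $I_1\cup\dots\cup I_a$ and $\sigma$ elsewhere, with $\sigma^{(0)}=\sigma$.

The law of $\sigma^{(M)}$ has density between $2^{-2M}$ and $2^{2M}$ relative to iid fair signs, which is the model at $0$. So it suffices to show that $\mathbb EF(\sigma^{(a-1)})$ and $\mathbb EF(\sigma^{(a)})$ are mutually contiguous for each $a$.

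These two hybrids differ only on $I_a$. Let $\mathcal R=(\sigma_t,\sigma_t^\circ)_{t\in[n]\setminus I_a}$. It determines their common context $c_t$ at each $t\in I_a$. For each possible context $c$, let $N_c$ count the $t\in I_a$ with $c_t=c$, and let $B_c$ count the plus signs among them.

**Step 2: The counts are contiguous.** Given $\mathcal R$, the signs $(\sigma_t)_{t\in I_a}$ are independent, because their neighbours $t\pm\ell$ lie in $[n]\setminus I_a$. Their conditional means are
$$u_t=\frac{\theta(\sigma_{t-\ell}+\sigma_{t+\ell})}{1+\theta^2}\in[-4/5,4/5].$$
Put $D_c=\sum_{t\in I_a}u_t1\{c_t=c\}$.

The residue classes modulo $\ell$ carry independent sign chains. Since $2m(s-1)<\ell$, the context $c_t$ involves no time in the class of $t$. So $u_t$ is independent of $c_t$, and $\mathbb ED_c=0$.

Every sign takes either value with conditional probability at least $1/4$ given the past, so $\mathbb EN_c\ge4^{-M}|I_a|$. Both $N_c$ and $D_c$ are sums of bounded local functions of a geometrically mixing process, so their variances are $O(n)$. Hence $N_c\asymp n$ with probability tending to one, and $D_c=O_P(\sqrt n)$.

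Given $\mathcal R$, the $B_c$ are independent under either hybrid:

- Under hybrid $a$, $B_c$ is $\mathrm{Bin}(N_c,1/2)$.
- Under hybrid $a-1$, $B_c$ is a sum of independent Bernoulli variables, with mean $(N_c+D_c)/2$ and variance between $0.09N_c$ and $N_c/4$.

Given $\eta>0$, choose $C$ so that the event
$$\big\{N_c\ge n/C,\ \ |D_c|\le C\sqrt n,\ \ |B_c-N_c/2|\le C\sqrt n\ \text{ for all }c\big\}$$
has probability at least $1-\eta$ under both hybrids for large $n$. By (F3), the likelihood ratio of $(\mathcal R,(B_c)_c)$ lies between two positive constants on this event. So the two laws of $(\mathcal R,(B_c)_c)$ are mutually contiguous.

**Step 3: Only the counts matter.** Two sign sequences with the same $(\mathcal R,(B_c)_c)$ differ by a permutation within each context class. Under both hybrids, with probability tending to one, each sign occurs at least a constant times $n$ in each class.

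Apply Lemma 4 to one class at a time. On that event, $F$ varies over such sequences by
$$O\big((K^s/n^{s-1})^{1/2}\big)=o(1)$$
in total variation. Define a kernel by evaluating $F$ at one fixed sequence for each value of $(\mathcal R,(B_c)_c)$. Under either hybrid, the law of $U$ is within $o(1)$ of the image of the law of $(\mathcal R,(B_c)_c)$ under this kernel. Step 2 and (F4) finish the proof. ∎

*Proof of Theorem 3.* Take $R=\lceil n^{\kappa+1}\rceil$ and $\chi=\lfloor R\varphi\rfloor$. Then $K=O(k_n\log n)$, so $U$ is blind by Lemma 5. By (F4), the laws of $S_n$ and $U/(R(n-m))+\tau_n\xi$ differ by at most $\sqrt{k_n}/n=o(1)$. Hence $S_n$ is blind. ∎

**Remark.** Lemmas 4 and 5 use no property of the laws $\lambda_\pm$. Theorem 3 therefore also holds for the regime-switching model $X_t=\sigma_t+\varepsilon_t$.

The argument also shows that Assumption 2 cannot be dropped from Theorem 1. Take $X_t=\sigma_t$ and $\ell>m$, and use contexts of radius $m$. The permutations in Lemma 4 then leave the multiset of windows unchanged, so the proof of Lemma 5 shows that every lag-$m$ sketch is blind.

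## E. Proof of Theorem 4

The proof has four steps.

**Step 1: Part (b).** Put $L=\log(nk_n)$. By the Borel–Cantelli lemma, there is almost surely a finite $C$ with $\|\Omega_i\|_1\le C\sqrt{\log(i+1)}$ for all $i$. So $\|\Omega_i\|_1\le C\sqrt L$ for $i\le k_n$.

With probability tending to one, all $|X_t|\le2\sqrt L$. On the corresponding cube of windows, $|\Omega_i\cdot x|\le2CL$.

Let $D=\lceil C'L\rceil$ with $C'=\max(2e^2C,\kappa+1)$. Replace $u\mapsto\cos(u+\alpha_i)$ by its Taylor polynomial of degree $D$. On the cube, the error in $\varphi_i$ is at most $(2CL)^{D+1}/(D+1)!\le e^{-D}$. The coefficients of the resulting polynomial in $x$ have absolute sum at most $e^{C\sqrt L}$.

Let $\chi(x)$ list $\lfloor e^Dq(x)\rfloor$ for all monomials $q$ of degree at most $D$, and set $\chi=0$ outside the cube. When all windows lie in the cube, each coordinate of the noiseless sketch is within $e^{-D}(1+e^{C\sqrt L})$ of a fixed linear function of $U$. By (F4), using that function instead changes the law of $S_n$ by at most
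$$\sqrt{k_n}\,n^\kappa e^{-D}\big(1+e^{C\sqrt L}\big)+o(1)=o(1).$$
There are at most $(D+1)^{m+1}$ monomials, and $\log R=O(L\log L)$. So $K=O(L^{m+2}\log L)=o(\sqrt n)$. Since $s\ge2$, Lemma 5 applies.

**Step 2: Smoothness of the exact sketch.** Fix $k$ and put $\Lambda_n=\sum_t\varphi(X_{t-m:t})$. We claim that, uniformly in $\theta$ and $h\in\mathbb R^k$,
$$\mathrm{TV}(\Lambda_n,\Lambda_n+h)\le C\|h\|/\sqrt n+o(1).\tag6$$

For $y=(y_{-m},\dots,y_m)$, let $\Psi(y)=\sum_{j=0}^m\varphi(y_{j-m:j})$. The coordinates of $\partial\Psi/\partial y_0$ are built from $k(m+1)$ sinusoids in total. Almost surely, these have nonzero coefficients and nonzero frequency vectors that are distinct up to sign. So the $k$ coordinates are linearly independent functions. The analytic function
$$\det\Big[\frac{\partial\Psi}{\partial y_0}(y^1),\dots,\frac{\partial\Psi}{\partial y_0}(y^k)\Big]$$
is therefore not identically zero. Hence it is nonzero somewhere in each open orthant of $\mathbb R^{k(2m+1)}$.

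Cut $[n]$ into blocks, each made of $k$ consecutive stretches of length $2m+1$, with a bounded remainder. Condition on the signs and on all observations except the centers of the stretches. Then $\Lambda_n$ is a constant plus a sum of independent block totals $\sum_{i\le k}\Psi(y^i)$.

Apply the inverse function theorem for each of the finitely many sign patterns of a block. It gives an open set of non-center values on which the conditional law of the block total dominates $c$ times Lebesgue measure on a cube of side $c$, for a common $c>0$.

Thus, given the signs, each block total can be generated so that, independently and with probability bounded below, it is a constant plus a fresh uniform vector on $[0,c]^k$. With probability $1-o(1)$, at least $c'n$ blocks are of this kind.

A sum of $N$ uniform variables on $[0,c]$ has a unimodal density bounded by $O(N^{-1/2})$. A shift by $h_i$ changes its law by $O(|h_i|/\sqrt N)$. Summing over the coordinates proves (6).

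**Step 3: Part (a).** Since $\ell>m$, the mean of $\Lambda_n$ does not depend on $\theta$. By (F1),
$$G_n=(\Lambda_n-\mathbb E\Lambda_n)/\sqrt n\Rightarrow G\sim N(0,\Sigma_\theta).$$
For $\epsilon>0$, Scheffé's lemma gives $\mathrm{TV}(G_n+\epsilon\xi,G+\epsilon\xi)\to0$. By (6), $\mathrm{TV}(G_n,G_n+\epsilon\xi)\le C\sqrt k\,\epsilon+o(1)$. Total variation is lower semicontinuous under weak convergence, so $\mathrm{TV}(G,G+\epsilon\xi)\le C\sqrt k\,\epsilon$.

For small $\epsilon$, the last bound forces $\Sigma_\theta$ to be nonsingular. The three bounds together give $G_n\to G$ in total variation. Nonsingular Gaussian laws are mutually absolutely continuous, so the sketch is blind.

**Step 4: Part (c).** For each fixed $k$, (6) shows that the exact sketch and the sketch with $\tau_n=n^{-3}$ have laws within $o(1)$ of each other, uniformly in $\theta$. By a diagonal argument, the same holds along some sequence $k_n\to\infty$ that satisfies the bound in part (b). Part (b) and (F4) complete the proof. ∎
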